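\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ba}{{\bf a}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bM}{{\bf M}}
\newcommand{\bJ}{{\bf J}}
\newcommand{\bt}{{\bm\theta}}
\newcommand{\bl}{{\bm\ell}}
\newcommand{\bp}{{\bm\phi}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}

\begin{document}

\title{The Exact Price of Squaring in Localization from Range-Difference Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Closed-form range-difference localizers square the measurement equation. Removing the bias makes them consistent, and a Gauss-Newton pass through the raw data then reaches the Cram\'er-Rao lower bound (CRLB). We ask how much information the squaring destroys, and whether other sample averages could keep it. The noise is i.i.d.\ Gaussian with variance $\sigma^2$, and the sensors are drawn independently from a bounded atomless distribution not carried by a quadric. First, we show that with the best weights and instruments and known $\sigma^2$, a sensor at distance $\rho$ from the source loses exactly the fraction $s/(e^s-1)$ of its Fisher information, where $s=4\rho^2/\sigma^2$. An unknown variance adds an explicit rank-one loss. Then, we prove that every fixed finite list of averages of square-integrable functions loses at least as much, at almost every source position, when the sensor distribution is a nuisance parameter. This local asymptotic minimax bound covers Lipschitz functions of the averages, and all measurable functions if their law has an absolutely continuous component. The gap to the CRLB therefore does not close as the list gets longer. Finally, we construct explicit one-pass estimators from polynomial moments whose asymptotic risk tends to the bound as the degree increases. At high noise the bound grows like $\sigma^4$, whereas the CRLB grows like $\sigma^2$.
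\end{abstract}

\section{Introduction}

A source that is not synchronized with a sensor array can be located from differences of its ranges to the sensors. The likelihood of these measurements is non-convex, and the usual remedy is to square the measurement equation, which makes it linear in the source's position and norm \cite{chan,beck,ho}. Zeng \emph{et al.}~\cite{zeng} showed that the asymptotic bias caused by squaring can be removed at any noise level, even when the noise variance is unknown. Their estimate is $\sqrt m$-consistent for $m$ sensors, and one Gauss-Newton (GN) step makes it asymptotically efficient.

The two steps of \cite{zeng} use the data in different ways. The first needs only a small matrix of sample averages. This matrix can be accumulated inside a network, after which the measurements and sensor positions could be discarded. The GN step has to visit every sensor again. It is natural to hope that bias elimination of higher order, or a better choice of averages, would make the second visit unnecessary. In this paper, we determine exactly how far this can go.

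The accuracy of squared formulations has been studied for particular estimators. Larsson and Danev~\cite{larsson} compared ordinary and squared-range least squares. Chen and Ho~\cite{chen} showed that suitable weights restore efficiency in the small-noise limit. Neither work gives a limit for all estimators at a fixed noise level. The exact removal of Gaussian bias from polynomials is classical; see Stefanski~\cite{stefanski} and, for algebraic hypersurfaces, Usevich and Markovsky~\cite{usevich}.

Estimation from finitely many averages also has a long history. The Darmois--Koopman--Pitman theorem \cite{koopman} excludes exact sufficiency outside exponential families, but it gives no size for the loss. Approximation schemes \cite{huggins,chakravorty} become arbitrarily accurate as the number of averages grows, and moment methods are almost efficient in certain high-noise latent-variable models \cite{balanov}. The work closest to ours in method is that of Chernov \emph{et al.}~\cite{chernov}. They used analytic continuation to show that the optimal weights for fitting a non-circular conic are not a finite combination of fixed analytic functions. Their result concerns one objective function and does not bound the loss of accuracy. We use continuation in the source position, which needs no regularity of the averaged functions, and obtain a sharp loss that is independent of their number.

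Under the model of Section~\ref{sec:model}, our contributions are the following.
\begin{enumerate}
\item[$(i).$] We compute the information in the family of all bias-eliminated squared equations, for known and unknown noise variance (Theorem~\ref{thm:info}).
\item[$(ii).$] We prove that, at almost every source position, any conditionally unbiased equation formed from a fixed finite list of averages belongs to this family (Theorem~\ref{thm:ghost}). If the sensor distribution is not known exactly, the same bound follows for estimators computed from the averages, under a mild regularity condition (Theorem~\ref{thm:lam}).
\item[$(iii).$] We give non-iterative estimators that read the data once, run in $O(m)$ time for each fixed degree, and approach the bound as the degree grows (Theorem~\ref{thm:upper}).
\end{enumerate}
The averaged functions are fixed as $m\to\infty$. Recursive methods, which adapt these functions to earlier data, are outside the scope of $(ii)$.

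{\bf Notations:} Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean norm. The symbols $\preceq$ and $\prec$ refer to the semidefinite order, and ${\bf X}^+$ is the pseudoinverse. We write $\bh_x$ for the first $n$ entries of $\bh$ and $[{\bf X}]_{xx}$ for the leading $n\times n$ block of $\bf X$. Orthogonal projections act on vector-valued functions entrywise. The Hermite polynomials are defined by $e^{t\xi-t^2/2}=\sum_k H_k(\xi)t^k/k!$.

\section{Information in the Squared Model}\label{sec:model}

\subsection{Problem formulation}

Let $n\ge2$. The reference sensor is at the origin and the source is at $\bx\in\R^n\setminus\{{\bf 0}\}$. Sensor $i$ has position $\ba_i$ and measures
\begin{equation}
d_i=f(\ba_i,\bx)+\sigma\xi_i,\qquad f(\ba,\bx)=\|\ba-\bx\|-\|\bx\|,\qquad i=1,\ldots,m.
\end{equation}

\begin{assumption}\label{as:noise}
The $\xi_i$ are i.i.d.\ $\mathcal N(0,1)$ and independent of the positions, and $\sigma>0$.
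\end{assumption}
\begin{assumption}\label{as:layout}
The $\ba_i$ are i.i.d.\ with a law $\mu$ that has bounded support and no atoms.
\end{assumption}
\begin{assumption}\label{as:quadric}
No nonzero polynomial of degree at most two vanishes $\mu$-almost everywhere.
\end{assumption}

This is the random deployment of \cite[Example 1]{zeng} with the geometric condition of \cite[Assumption 5]{zeng}. It includes the uniform distribution on the surface of a cube used there. These three assumptions are in force throughout.

Let $P$ be the law of one pair $(\ba,d)$. We set $\nu=0$ and $\bt=\bx$ if $\sigma^2$ is known, and $\nu=1$ and $\bt=(\bx,\sigma^2)$ otherwise. Define
\[
\rho=\|\ba-\bx\|,\qquad s=\frac{4\rho^2}{\sigma^2},\qquad
\bu=\nabla_{\bx}f=\frac{\bx-\ba}{\rho}-\frac{\bx}{\|\bx\|},\qquad \bM=\E[\bu\bu^\top].
\]
The score $\bl\in\R^{n+\nu}$ consists of $\bu\xi/\sigma$ and, if $\nu=1$, the further entry $H_2(\xi)/(2\sigma^2)$. We will use the following consequence of Assumption~\ref{as:quadric}:
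\begin{equation}\label{eq:nondeg}
\rho\,\bh^\top\bu\ \text{ is not $\mu$-a.e.\ constant for any nonzero }\bh\in\R^n.
\end{equation}
Indeed, otherwise $\bh^\top(\bx-\ba)-c=\gamma\rho$ a.e.\ for constants $c,\gamma$. Squaring gives a polynomial equation whose quadratic part $(\bh^\top\ba)^2-\gamma^2\|\ba\|^2$ is nonzero because $n\ge2$. In particular $\bM\succ0$, and the CRLB for $\sqrt m(\hat\bx_m-\bx)$ is $\sigma^2\bM^{-1}$ for both values of $\nu$.

\subsection{Bias-eliminated equations of all orders}

Squaring replaces the noise-free equation $z=f$ by $g=0$, where
\begin{equation}
g(\ba,z)=z^2+2z\|\bx\|+2\ba^\top\bx-\|\ba\|^2=(z-f)(z-f^-),\qquad f^-(\ba,\bx)=-\|\ba-\bx\|-\|\bx\|.
\end{equation}
We call $f^-=f-2\rho$ the \emph{spurious root}.

For $\psi\in L^2(P)$, let $\bar\psi(\ba,z)$ be the mean of $\psi(\ba,\cdot)$ under $\mathcal N(z,\sigma^2)$. Whenever $\E[\psi^2\mid\ba]<\infty$,
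\begin{equation}\label{eq:smooth}
\bar\psi(\ba,f+\sigma t)=\E\big[\psi\, e^{t\xi-t^2/2}\mid\ba\big]=\sum_{k\ge0}\E[\psi H_k(\xi)\mid\ba]\,\frac{t^k}{k!}.
\end{equation}
Since $\E H_k(\xi)^2=k!$, the Cauchy--Schwarz inequality shows that $\bar\psi(\ba,\cdot)$ is entire. On polynomials in $z$, the map $\psi\mapsto\bar\psi$ is inverted by the bias elimination operator \cite{stefanski}
\[
\cB[p](\ba,d)=\sum_{k\ge0}\frac{(-\sigma^2/2)^k}{k!}\,\partial_z^{2k}p(\ba,d),\qquad\text{for which}\quad \cB[(z-f)^k]=\sigma^kH_k(\xi).
\]
Thus $\E[\cB[pg]\mid\ba]=0$ for every polynomial instrument $p$. The first step of \cite{zeng}, including its variance estimate, uses instruments in the span of $1$, $z$, $z^2-\|\ba\|^2$ and the entries of $\ba$. We allow all instruments and all weights.

\begin{definition}\label{def:S}
Let $\cS$ be the closed linear span in $L^2(P)$ of the functions $\omega(\ba)\cB[z^jg]$, with $\omega$ bounded and Borel and $j\ge0$. We call $\hat\bx_m$ a \emph{squared-model estimator} if
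\[
\sqrt m(\hat\bx_m-\bx)=\frac1{\sqrt m}\sum_{i=1}^m{\bm\psi}(\ba_i,d_i)+o_p(1),
\]
where the entries of $\bm\psi$ lie in $\cS$ and $\E[{\bm\psi}\bl^\top]=[{\bf I}_n\ \ {\bf 0}_{n\times\nu}]$.
\end{definition}

The last identity is the usual condition of local unbiasedness. The weights may depend on $\bt$, as they do in the limit when they are computed from a pilot estimate. To describe $\cS$, put
\[
\lambda=e^{-\sqrt s\,\xi-s/2}-1=\sum_{k\ge1}\frac{(-\sqrt s)^k}{k!}H_k(\xi),\qquad\text{so that}\quad \E[\lambda\mid\ba]=0,\quad \E[\lambda^2\mid\ba]=e^s-1.
\]

\begin{lemma}\label{lem:S}
A function $\psi\in L^2(P)$ belongs to $\cS$ if and only if $\bar\psi(\ba,f)=\bar\psi(\ba,f^-)=0$ for $\mu$-a.e.\ $\ba$. The functions $\cB[pg]$, with $p$ a polynomial in $(\ba,z)$, are dense in $\cS$. If $\E[\psi\mid\ba]=0$, the projection of $\psi$ onto $\cS$ is
\begin{equation}\label{eq:proj}
\Pi\psi=\psi-\frac{\E[\psi\lambda\mid\ba]}{e^s-1}\,\lambda.
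\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:smooth} at $t=0$ and $t=-\sqrt s$, the two conditions are equivalent to $\E[\psi\mid\ba]=\E[\psi\lambda\mid\ba]=0$. Since $s$ is bounded, they define a closed subspace $\cS'$. It contains $\cS$ because $g$ vanishes at $f$ and at $f^-$.

Suppose that $\psi\in\cS'$ is orthogonal to $\cB[pg]$ for all polynomials $p$. Polynomials in $\ba$ are dense in $L^2(\mu)$. Hence, for a.e.\ $\ba$, we have $\E[\psi\cB[pg]\mid\ba]=0$ for every polynomial $p$ in $z$. Put $c_k=\E[\psi H_k(\xi)\mid\ba]$ and take $p=(z-f)^{k-1}$ with $k\ge1$. Then $pg=(z-f)^{k+1}+2\rho(z-f)^k$, so $c_{k+1}=-\sqrt s\,c_k$. As $c_0=0$ and $s>0$ a.e., the Hermite expansion gives $\psi=-c_1\lambda/\sqrt s$. The condition $\E[\psi\lambda\mid\ba]=0$ now forces $\psi=0$. This proves the first two claims.

Finally, the right side of \eqref{eq:proj} lies in $\cS'$, and the subtracted term is orthogonal to $\cS'$ conditionally on $\ba$.
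\end{proof}

\subsection{The information bound}

Define
\begin{equation}\label{eq:M}
\beta(s)=\frac{s}{e^s-1},\qquad {\bm\kappa}=\E[\sqrt s\,\beta(s)\,\bu],\qquad
\bM_\nu=\E\big[(1-\beta(s))\bu\bu^\top\big]-\nu\,\frac{{\bm\kappa}{\bm\kappa}^\top}{2-\E[s\beta(s)]}.
\end{equation}
The denominator is at least $1$, because $e^s-1\ge s+s^2/2+s^3/6\ge s^2$.

\begin{theorem}[The price of squaring]\label{thm:info}
Under Assumptions~\ref{as:noise}--\ref{as:quadric}, the matrix $\bJ=\E[\Pi\bl\,(\Pi\bl)^\top]$ is positive definite, and
\[
[\bJ^{-1}]_{xx}=\sigma^2\bM_\nu^{-1}\succ\sigma^2\bM^{-1}.
\]
Every squared-model estimator has asymptotic covariance $\E[{\bm\psi}{\bm\psi}^\top]\succeq\sigma^2\bM_\nu^{-1}$.
\end{theorem}
\begin{proof}
We have $\E[\xi\lambda\mid\ba]=-\sqrt s$ and $\E[H_2(\xi)\lambda\mid\ba]=s$. For $\nu=1$, formula \eqref{eq:proj} therefore gives
\[
\bJ=\begin{bmatrix}\bM_0/\sigma^2&{\bm\kappa}/(2\sigma^3)\\ {\bm\kappa}^\top/(2\sigma^3)&(2-\E[s\beta(s)])/(4\sigma^4)\end{bmatrix},
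\]
and for $\nu=0$ it gives the leading block.

If $\Pi(\bh^\top\bl)=0$, then for a.e.\ $\ba$ the polynomial $\bh^\top\bl$ in $\xi$ is a multiple of the non-polynomial function $\lambda$, and so it is zero. By \eqref{eq:nondeg}, $\bh={\bf 0}$. Thus $\bJ\succ0$, and the expression for $[\bJ^{-1}]_{xx}$ follows by taking a Schur complement. The strict inequality holds because $\bM-\bM_\nu\succeq\E[\beta(s)\bu\bu^\top]\succ0$.

For a squared-model estimator, $\E[{\bm\psi}(\Pi\bl)^\top]=\E[{\bm\psi}\bl^\top]=[{\bf I}_n\ {\bf 0}]$. Hence the covariance of ${\bm\psi}-[{\bf I}_n\ {\bf 0}]\bJ^{-1}\Pi\bl$ equals $\E[{\bm\psi}{\bm\psi}^\top]-[\bJ^{-1}]_{xx}$, which must be positive semidefinite.
\end{proof}

\section{Every Finite Summary Pays the Price of Squaring}

So far the spurious root has come from our own choice of equations. We now show that it appears even if nothing is squared. Fix $\mu$, $\sigma$ and a nonempty open set $\mathcal X\subset\R^n\setminus\{{\bf 0}\}$ of possible sources.

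\begin{definition}
A \emph{finite summary} is a statistic ${\bf T}_m=m^{-1}\sum_{i=1}^m\bp(\ba_i,d_i)$, where $\bp:\R^n\times\R\to\R^K$ is Borel, does not depend on $m$ or $\bx$, and satisfies $\E\|\bp\|^2<\infty$ for every $\bx\in\mathcal X$.
\end{definition}

The function $\bp$ may be discontinuous and may be tailored to $\mu$, $\sigma$ and $\mathcal X$. Polynomial moments, histograms and Fourier features are examples. The set $\mathcal X$ may be small and far from every sensor.

\subsection{The spurious root is unavoidable}

The idea is to move a hypothetical source along a line through one sensor. Continued analytically, the distance to that sensor changes sign, while the distances to the other sensors do not.

\begin{lemma}\label{lem:flip}
Let $F$ be real-analytic on $\R^{k+2}$, and let $\ba\notin\{{\bf p}_0,\ldots,{\bf p}_k\}\subset\R^n$. If
\[
F(\|\by-{\bf p}_0\|,\ldots,\|\by-{\bf p}_k\|,\|\by-\ba\|)=0\quad\text{for all }\by\in\R^n,
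\]
then the same identity holds with $-\|\by-\ba\|$ as the last argument.
\end{lemma}
\begin{proof}
Let $\bf e$ be a unit vector such that the line $\by(t)=\ba+t{\bf e}$ misses every ${\bf p}_j$. The function
\[
t\mapsto F(\|\by(t)-{\bf p}_0\|,\ldots,\|\by(t)-{\bf p}_k\|,t)
\]
is analytic on $\R$ and vanishes for $t>0$. So it also vanishes for $t<0$, where $t=-\|\by(t)-\ba\|$. Only finitely many directions were excluded and $n\ge2$, so continuity gives the identity for all $\by$.
\end{proof}

\begin{theorem}\label{thm:ghost}
Under Assumptions~\ref{as:noise} and~\ref{as:layout}, for every finite summary there is an open set $\mathcal G\subset\R^n$ with Lebesgue-null complement that has the following property. If $\bx\in\mathcal G\cap\mathcal X$ and $\psi=c_0+{\bf c}^\top\bp$ satisfies $\E[\psi\mid\ba]=0$ a.e., then $\psi\in\cS$.
\end{theorem}
\begin{proof}
The function $\bar\bp$ does not depend on the source. By \eqref{eq:smooth}, applied at one point of $\mathcal X$, there is a Borel set $\mathcal A\not\ni{\bf 0}$ with $\mu(\mathcal A)=1$ such that $\bar\bp(\ba,\cdot)$ is entire for $\ba\in\mathcal A$. For $\ba\in\mathcal A$ and \emph{every} $\by\in\R^n$, define vectors in $\R^{K+1}$ by
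\[
\bw(\ba,\by)=\big(1,\bar\bp(\ba,f(\ba,\by))\big),\qquad \bw^-(\ba,\by)=\big(1,\bar\bp(\ba,f^-(\ba,\by))\big).
\]
For a tuple $\pi=({\bf p}_1,\ldots,{\bf p}_j)\in\mathcal A^j$, let $G_j(\pi,\by)$ be the Gram determinant of $\bw({\bf p}_1,\by),\ldots,\bw({\bf p}_j,\by)$. It is Borel in $\pi$. For fixed $\pi$, it is an entire function of $\|\by\|,\|\by-{\bf p}_1\|,\ldots,\|\by-{\bf p}_j\|$, and hence continuous in $\by$. It follows that $G_j$ is jointly measurable and that
\[
\mathcal E_j=\{\pi\in\mathcal A^j: G_j(\pi,\cdot)\not\equiv0\}
\]
is Borel. Since $G_1\ge1$ and $G_j=0$ for $j>K+1$, there is a largest $k$ with $\mu^k(\mathcal E_k)>0$, where $\mu^k$ is the product measure. Set
\[
\mathcal G=\big\{\by:\ \mu^k\{\pi:G_k(\pi,\by)>0\}>0\big\}.
\]

This set is open by continuity in $\by$ and Fatou's lemma. For $\pi\in\mathcal E_k$, the function $G_k(\pi,\cdot)$ is analytic and not identically zero on the connected set $\R^n\setminus\{{\bf 0},{\bf p}_1,\ldots,{\bf p}_k\}$, so its zero set is null. By Fubini's theorem, almost every $\by$ satisfies $G_k(\pi,\by)>0$ for almost every $\pi\in\mathcal E_k$. Thus the complement of $\mathcal G$ is null.

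Now let $\bx$ and $\psi$ be as in the statement, and put $\tilde{\bf c}=(c_0,{\bf c})$. Then $\tilde{\bf c}^\top\bw(\ba,\bx)=0$ for a.e.\ $\ba$. Choose $\pi\in\mathcal A^k$ such that
\begin{enumerate}
\item[$(i).$] $G_k(\pi,\bx)>0$;
\item[$(ii).$] $\tilde{\bf c}^\top\bw({\bf p}_j,\bx)=0$ for $j=1,\ldots,k$;
\item[$(iii).$] $G_{k+1}((\pi,\ba),\cdot)\equiv0$ for $\mu$-a.e.\ $\ba$.
\end{enumerate}
Such a tuple exists. Condition $(i)$ holds on a set of positive measure, $(ii)$ holds almost everywhere, and $(iii)$ holds almost everywhere because $\mu^{k+1}(\mathcal E_{k+1})=0$.

Take $\ba\in\mathcal A$ as in $(iii)$ and distinct from ${\bf p}_1,\ldots,{\bf p}_k$. Since $\mu$ has no atoms, almost every $\ba$ qualifies. Apply Lemma~\ref{lem:flip} to $G_{k+1}((\pi,\ba),\cdot)$ with ${\bf p}_0={\bf 0}$. It shows that
\[
\bw({\bf p}_1,\bx),\ \ldots,\ \bw({\bf p}_k,\bx),\ \bw^-(\ba,\bx)
\]
have Gram determinant zero. By $(i)$, the last vector is a combination of the others, and by $(ii)$, $\bar\psi(\ba,f^-)=\tilde{\bf c}^\top\bw^-(\ba,\bx)=0$. Lemma~\ref{lem:S}, whose proof did not use Assumption~\ref{as:quadric}, gives $\psi\in\cS$.
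\end{proof}

An exceptional set is needed. If $\bp$ contains the score at a chosen point $\bx_0$, the conclusion fails at $\bx_0$. The GN step makes use of this by selecting $\bx_0$ after a first look at the data. The absence of atoms is needed too. For a fixed finite array with repeated measurements, the counts and the sums of $d$ and $d^2$ at each site are sufficient statistics.

\subsection{A minimax lower bound}

An estimator $\hat\bx_m=\gamma_m({\bf T}_m)$ sees the sensor positions only through the summary. We allow $\gamma_m$ to depend on $\mu$, but require it to tolerate changes of $\mu$ of order $m^{-1/2}$.

Let ${\bf b}:\R^n\to\R^{n+\nu}$ be bounded and Borel with $\E{\bf b}(\ba)={\bf 0}$, and let $\bh\in\R^{n+\nu}$. Denote by $\E_{m,\bh}$ the expectation when the parameter is $\bt+\bh/\sqrt m$ and the sensor law is $(1+\bh^\top{\bf b}/\sqrt m)\mu$. The local asymptotic minimax risk at $\bx$ is
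\begin{equation}\label{eq:risk}
R_\nu=\sup_{{\bf b},\mathcal H,L}\ \liminf_{m\to\infty}\ \max_{\bh\in\mathcal H}\ \E_{m,\bh}\min\big\{\|\sqrt m(\hat\bx_m-\bx)-\bh_x\|^2,\,L\big\},
\end{equation}
where $\mathcal H$ ranges over finite subsets of $\R^{n+\nu}$ and $L$ over positive numbers.

All these laws have the same null sets for large $m$. We may therefore delete entries of $\bp$ that are a.s.\ affine functions of the remaining ones, and assume ${\rm Cov}(\bp)\succ0$. The next condition prevents an estimator from reading the whole sample off the digits of one real number.

\begin{assumption}\label{as:reg}
The maps $\gamma_m$ are Borel, and at least one of the following holds.
\begin{enumerate}
\item[$(i).$] They have a common Lipschitz constant on a fixed neighborhood of $\E\bp$.
\item[$(ii).$] For some $m_0$, the law of ${\bf T}_{m_0}$ has a nonzero absolutely continuous component.
\end{enumerate}
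\end{assumption}

Condition $(ii)$ places no restriction on the estimator. It holds if $\bp$ is real-analytic and $\mu$ has a density, since the derivative of ${\bf T}_K$ with respect to the data then has rank $K$ almost everywhere.

\begin{theorem}[A bound independent of $K$]\label{thm:lam}
Let Assumptions~\ref{as:noise}--\ref{as:quadric} hold. Let ${\bf T}_m$ be any finite summary, and let $\bx\in\mathcal G\cap\mathcal X$, with $\mathcal G$ the open set of full measure in Theorem~\ref{thm:ghost}. Every estimator $\gamma_m({\bf T}_m)$ that satisfies Assumption~\ref{as:reg} at $\bx$ has
\[
R_\nu\ \ge\ \sigma^2\,{\rm tr}(\bM_\nu^{-1})\ >\ \sigma^2\,{\rm tr}(\bM^{-1}).
\]
\end{theorem}

Appendix~\ref{app} contains the proof. Its main step is to find a change of $\mu$ that masks everything in the summary except its conditionally unbiased equations, to which Theorem~\ref{thm:ghost} applies. This nuisance is essential to the argument: polynomials in $(\ba,d)$ do approximate the full score $\bl$ in $L^2(P)$, but the conditionally unbiased ones do not.

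\section{One-Pass Estimators That Approach the Bound}

In this section, we show that Theorems~\ref{thm:info} and~\ref{thm:lam} are sharp. We combine the first step of \cite{zeng} with the generalized method of moments \cite{hansen}. Approaching an information bound by enlarging the set of instruments follows Chamberlain~\cite{chamberlain}.

Let $\tilde\sigma^2$ and $\tilde\bx$ be the variance estimate and the bias-eliminated position estimate of \cite[Theorem 5 and Corollary 1]{zeng}. Those results state that both are $\sqrt m$-consistent. Both are functions of the sample moments of $(\ba,d)$ of degree at most four.

We also record that these functions are smooth near the population moments. The estimate $\tilde\sigma^2$ is the first value of $v$ at which the corrected moment matrix ${\bf Q}-{\bf S}(v)$ of \cite{zeng} ceases to be positive definite. Put $\delta=\sigma^2-v$. At the population moments and for $\delta\ge0$, this matrix is congruent, by a fixed transformation, to the Gram matrix of
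\[
1,\quad \ba,\quad \rho+\sqrt\delta\,\xi,\quad 2\rho\sqrt\delta\,\xi+\delta H_2(\xi).
\]
Its determinant is therefore a positive multiple of
\[
\delta\big[\delta^2+(c+2\,{\rm Var}\,\rho)\delta+2c\,\E\rho^2\big],
\]
where $c$ is the squared $L^2(\mu)$ distance from $\rho$ to the affine functions. Assumption~\ref{as:quadric} gives $c>0$. So $\delta=0$ is a simple root and the only root with $\delta\ge0$, and the implicit function theorem applies. The estimate $\tilde\bx$ then comes from a linear system whose population matrix, a multiple of the Gram matrix of $(\ba,f)$, is invertible for the same reason.

Fix an integer $D\ge2$. Let ${\bm\Psi}_{\bt}(\ba,d)$ list the functions $\cB[pg]$, where $p$ runs over the monomials in $(\ba,z)$ of degree at most $D$. Its entries are polynomials of degree at most $D+2$, with coefficients that are smooth in $\bt$ for $\bx\ne{\bf 0}$. Let $\tilde\bt$ be $\tilde\bx$ if $\nu=0$ and $(\tilde\bx,\tilde\sigma^2)$ if $\nu=1$. Define
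\begin{equation}\label{eq:averages}
\hat{\bm\Psi}=\frac1m\sum_i{\bm\Psi}_{\tilde\bt}(\ba_i,d_i),\qquad
\hat{\bm\Gamma}=-\frac1m\sum_i\partial_{\bt}{\bm\Psi}_{\tilde\bt}(\ba_i,d_i),\qquad
\hat{\bm\Omega}=\frac1m\sum_i({\bm\Psi}_{\tilde\bt}{\bm\Psi}_{\tilde\bt}^\top)(\ba_i,d_i),
\end{equation}
and
\begin{equation}\label{eq:est}
\hat\bt^{D}_m=\tilde\bt+\big(\hat{\bm\Gamma}^\top\hat{\bm\Omega}^+\hat{\bm\Gamma}\big)^{-1}\hat{\bm\Gamma}^\top\hat{\bm\Omega}^+\hat{\bm\Psi}.
\end{equation}
The estimate is set to zero where these formulas are undefined. Every quantity in \eqref{eq:averages} is a linear combination of sample moments of degree at most $2D+4$, with coefficients depending on $\tilde\bt$. Hence the raw data are read only once. For fixed $D$, Algorithm~\ref{alg} takes $O(m)$ operations and stores $\binom{2D+n+5}{n+1}$ sums. It does not use $\mu$.

\begin{algorithm}
\caption{One-pass localization of degree $D$}\label{alg}
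\begin{algorithmic}[1]
\State Accumulate the sums of all monomials in $(\ba_i,d_i)$ of degree at most $2D+4$;
\State Compute $\tilde\bt$ from the sums of degree at most four, as in \cite{zeng};
\State Evaluate \eqref{eq:averages} from the stored sums;
\State Return the first $n$ entries $\hat\bx^D_m$ of \eqref{eq:est}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Sharpness]\label{thm:upper}
Let Assumptions~\ref{as:noise}--\ref{as:quadric} hold, and let $\bx\ne{\bf 0}$ and $D\ge2$. Then $\hat\bx^D_m$ is a squared-model estimator, and it is a function of a finite summary that satisfies Assumption~\ref{as:reg}$(i)$. Moreover, $\sqrt m(\hat\bx^D_m-\bx)$ converges in law to $\mathcal N({\bf 0},{\bf V}_D)$, its risk is $R_\nu={\rm tr}({\bf V}_D)$, and
\[
{\bf V}_D\ \text{ decreases to }\ \sigma^2\bM_\nu^{-1}\quad\text{as }D\to\infty.
\]
\end{theorem}
\begin{proof}
Let ${\bm\Omega}=\E[{\bm\Psi}_{\bt}{\bm\Psi}_{\bt}^\top]$ and ${\bm\Gamma}=-\E[\partial_{\bt}{\bm\Psi}_{\bt}]$. Differentiating $\E_{\bt}{\bm\Psi}_{\bt}={\bf 0}$ gives ${\bm\Gamma}=\E[{\bm\Psi}_{\bt}\bl^\top]$. Hence, if $\Pi_D$ is the projection onto the span of the entries of ${\bm\Psi}_{\bt}$,
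\[
\Pi_D\bl={\bm\Gamma}^\top{\bm\Omega}^+{\bm\Psi}_{\bt},\qquad \bJ_D:={\rm Cov}(\Pi_D\bl)={\bm\Gamma}^\top{\bm\Omega}^+{\bm\Gamma}.
\]

We first show that $\bJ_D\succ0$. Suppose $\Pi_D(\bh^\top\bl)=0$, and let $h_v$ be the variance entry of $\bh$, with $h_v=0$ if $\nu=0$. By \eqref{eq:smooth}, every polynomial $p$ of degree at most $D$ satisfies
\[
0=\E\big[\cB[pg]\,\bh^\top\bl\big]=\E\big[2\rho\,p\,\bh_x^\top\bu+h_v(p+2\rho\,\partial_zp)\big],
\]
where $p$ and $\partial_zp$ are evaluated at $z=f$. The choice $p=g$ gives $4h_v\E\rho^2=0$, so $h_v=0$. The choice $p=\bh_x^\top(\bx-\ba)-(z+\|\bx\|)\bh_x^\top\bx/\|\bx\|$ then gives $\E(\rho\,\bh_x^\top\bu)^2=0$. Thus $\bh={\bf 0}$ by \eqref{eq:nondeg}.

Next, consider the pseudoinverse. A vector in $\ker{\bm\Omega}$ corresponds to a polynomial $p$ with $\cB[pg]=0$ a.s. This forces $p(\ba,\cdot)\equiv0$ for a.e.\ $\ba$, a condition that does not involve $\bt$. So $\ker{\bm\Omega}\subset\ker\hat{\bm\Omega}$, and this inclusion is a consequence of the a.s.\ affine relations among the monomials. Once redundant monomials are deleted, $\hat{\bm\Omega}$ therefore has constant rank near the population moments. It follows that \eqref{eq:est} is a smooth function of the summary there, which is Assumption~\ref{as:reg}$(i)$, and that $\hat{\bm\Omega}^+\to{\bm\Omega}^+$ in probability.

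A Taylor expansion gives $\hat{\bm\Psi}=m^{-1}\sum_i{\bm\Psi}_{\bt}(\ba_i,d_i)-{\bm\Gamma}(\tilde\bt-\bt)+o_p(m^{-1/2})$. Substituting into \eqref{eq:est}, we obtain
\[
\sqrt m(\hat\bt^D_m-\bt)=\frac1{\sqrt m}\sum_i\bJ_D^{-1}(\Pi_D\bl)(\ba_i,d_i)+o_p(1).
\]
Thus $\hat\bx_m^D$ is a squared-model estimator with ${\bf V}_D=[\bJ_D^{-1}]_{xx}$.

Since $\E[\Pi_D\bl\mid\ba]={\bf 0}$, we have $\E[\bJ_D^{-1}\Pi_D\bl\,(\bl+{\bf b})^\top]={\bf I}$ for every $\bf b$ in \eqref{eq:risk}. By the likelihood expansion \eqref{eq:lan} and Le Cam's third lemma, $\sqrt m(\hat\bx^D_m-\bx)-\bh_x$ converges to $\mathcal N({\bf 0},{\bf V}_D)$ under each local alternative. This gives $R_\nu={\rm tr}({\bf V}_D)$. Finally, the ranges of $\Pi_D$ increase and have dense union in $\cS$ by Lemma~\ref{lem:S}. Hence $\bJ_D$ increases to $\bJ$, and Theorem~\ref{thm:info} completes the proof.
\end{proof}

\section{Size of the Loss}

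We now evaluate the sharp bound in three regimes. The limit $m\to\infty$ has already been taken in each of them.

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:noise}--\ref{as:quadric} hold, and fix $\mu$ and $\bx\ne{\bf 0}$.
\begin{enumerate}
\item[$(i).$] As $\sigma\to\infty$,
\[
\sigma^2\bM_\nu^{-1}=\frac{\sigma^4}{2}\Big(\E[\rho^2\bu\bu^\top]-\nu\,\E[\rho\bu]\E[\rho\bu]^\top\Big)^{-1}+o(\sigma^4).
\]
\item[$(ii).$] If $\mu$ has a bounded density $q$ that is continuous at $\bx$, then as $\sigma\to0$,
\[
\bM-\bM_\nu=\frac n2\Big(\frac\pi4\Big)^{n/2}\zeta\Big(1+\frac n2\Big)\,q(\bx)\,\sigma^n\Big(\frac{{\bf I}_n}{n}+\frac{\bx\bx^\top}{\|\bx\|^2}\Big)+o(\sigma^n),
\]
where $\zeta$ is the Riemann zeta function.
\item[$(iii).$] If $\rho\ge\rho_0>0$ a.s., then $\bM_\nu\succeq\big(1-2\beta(4\rho_0^2/\sigma^2)\big)\bM$.
\end{enumerate}
\end{corollary}
\begin{proof}
$(i)$ Uniformly on the support of $\mu$, we have $\sigma^2(1-\beta)\to2\rho^2$, $\sigma\sqrt s\,\beta\to2\rho$ and $s\beta\to0$. So $\sigma^2\bM_\nu$ converges to twice the matrix in parentheses, which is positive definite by \eqref{eq:nondeg}.

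$(ii)$ Substitute $\ba=\bx+\sigma\by$ in $\E[\beta\bu\bu^\top]$ and use dominated convergence. The average of $\bu\bu^\top$ over the direction of $\by$ is ${\bf I}_n/n+\bx\bx^\top/\|\bx\|^2$, and
\[
\int_{\R^n}\beta(4\|\by\|^2)\,d\by=\frac{(\pi/4)^{n/2}}{\Gamma(n/2)}\int_0^\infty\frac{s^{n/2}}{e^s-1}\,ds=\frac n2\Big(\frac\pi4\Big)^{n/2}\zeta\Big(1+\frac n2\Big).
\]
The same substitution gives ${\bm\kappa}=O(\sigma^n)$, so the rank-one term is negligible.

$(iii)$ The Cauchy--Schwarz inequality gives ${\bm\kappa}{\bm\kappa}^\top\preceq\E[s\beta]\,\E[\beta\bu\bu^\top]$. Since $s\beta\le1$, we get $\bM-\bM_\nu\preceq2\E[\beta\bu\bu^\top]$, and $\beta$ is decreasing.
\end{proof}

By $(i)$, the factor gained by returning to the raw data is unbounded as the noise grows. By $(iii)$, if every sensor is at least $2\sigma$ from the source, Algorithm~\ref{alg} with large enough $D$ comes within a factor $1+4\times10^{-6}$ of the CRLB.

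The instruments of higher order in $z$ matter here. Suppose that $\sigma^2$ is known and only weights are used, that is, $j=0$ in Definition~\ref{def:S}. Projecting $\xi$ onto $\cB[g]=\sigma^2(\sqrt s\,\xi+H_2(\xi))$ shows that the lost fraction is then $2/(2+s)$. Table~\ref{tab} evaluates the two formulas.

\begin{table}[htbp]
\centering
\caption{Fraction of a sensor's information that is lost when $\sigma^2$ is known.}\label{tab}
\begin{tabular}{lccccc}
\hline\hline
$\rho/\sigma$ & $0.25$ & $0.5$ & $1$ & $2$ & $3$\\
\hline
Best weights only, $2/(2+s)$ & $0.889$ & $0.667$ & $0.333$ & $0.111$ & $0.053$\\
Sharp limit, $s/(e^s-1)$ & $0.880$ & $0.582$ & $0.075$ & $1.8\times10^{-6}$ & $8\times10^{-15}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

For Gaussian noise and the random deployments considered here, squaring multiplies each sensor's Fisher information by $1-s/(e^s-1)$, with a rank-one correction when the variance is unknown. When the sensor distribution is a nuisance, every fixed finite summary obeys the resulting bound at almost every source position, under Assumption~\ref{as:reg}. Bias-eliminated polynomial moments approach this bound. In this sense squaring is an optimal way to reduce the data to averages, and no fixed number of averages can replace the GN step. We have not determined how fast the number of averages must grow with $m$ to close the gap.

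\appendices
\section{Proof of Theorem~\ref{thm:lam}}\label{app}

We use Prokhorov's theorem in the following form.

\begin{lemma}[{\cite[Theorem 2.2]{bally}}]\label{lem:prok}
Consider i.i.d.\ centered, square-integrable random vectors with nonsingular covariance. If the law of some partial sum has a nonzero absolutely continuous component, then the central limit theorem holds in total variation.
\end{lemma}

\emph{Step 1: A least favorable change of the deployment.}
Let $\mathcal W\subset L^2(P)$ be spanned by $1$ and the entries of $\bp$, and let $\mathcal W_0=\{\psi\in\mathcal W:\E[\psi\mid\ba]=0\}$. The projections onto $\mathcal W$ of bounded functions of $\ba$ form a subspace of $\mathcal W$ whose orthogonal complement in $\mathcal W$ is $\mathcal W_0$. Since $\mathcal W$ is finite-dimensional, this subspace contains the entries of $\Pi_{\mathcal W_0}\bl-\Pi_{\mathcal W}\bl$. Hence there is a bounded ${\bf b}(\ba)$ with
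\[
\Pi_{\mathcal W}(\bl+{\bf b})=\Pi_{\mathcal W_0}\bl.
\]
Taking expectations and using $1\in\mathcal W$ gives $\E{\bf b}={\bf 0}$. Put ${\bm\Sigma}={\rm Cov}(\bp)$ and ${\bf C}=\E[\bp(\bl+{\bf b})^\top]$. Theorem~\ref{thm:ghost} says that $\mathcal W_0\subset\cS$, and therefore
\begin{equation}\label{eq:key}
{\bf C}^\top{\bm\Sigma}^{-1}{\bf C}={\rm Cov}\big(\Pi_{\mathcal W}(\bl+{\bf b})\big)={\rm Cov}(\Pi_{\mathcal W_0}\bl)\preceq\bJ.
\end{equation}

\emph{Step 2: Passage to a Gaussian model.}
The function $f(\ba,\cdot)$ is $2$-Lipschitz, and it is differentiable at $\bx$ for a.e.\ $\ba$. So, for every admissible $\bf b$, the family in \eqref{eq:risk} is differentiable in quadratic mean with score $\bl+{\bf b}$. By \cite[Theorem 7.2]{vdv}, the likelihood ratio $\mathcal L_m$ of the alternative $\bh$ satisfies
\begin{equation}\label{eq:lan}
\log\mathcal L_m=\Delta_m-\frac{\tau^2}{2}+o_p(1),\qquad \Delta_m=\frac1{\sqrt m}\sum_i\bh^\top(\bl+{\bf b})(\ba_i,d_i),\qquad \tau^2={\rm Var}\,\Delta_1.
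\end{equation}
By Le Cam's third lemma \cite[Example 6.7]{vdv}, ${\bf Z}_m=\sqrt m({\bf T}_m-\E\bp)$ converges in law to $\mathcal N({\bf C}\bh,{\bm\Sigma})$ under this alternative. Define
\[
\delta_m(\by)=\sqrt m\big(\gamma_m(\E\bp+\by/\sqrt m)-\bx\big),\qquad U_m(\by)=\min\{\|\delta_m(\by)-\bh_x\|^2,L\}.
\]
We claim that
\begin{equation}\label{eq:claim}
\E_{m,\bh}U_m({\bf Z}_m)-\int U_m\,d\mathcal N({\bf C}\bh,{\bm\Sigma})\to0.
\end{equation}

Under Assumption~\ref{as:reg}$(i)$, the $U_m$ are uniformly bounded, and on each ball they are eventually Lipschitz with a common constant. Weak convergence and tightness give \eqref{eq:claim}.

Under Assumption~\ref{as:reg}$(ii)$, let $({\bf Z},\Delta)$ be the Gaussian limit of $({\bf Z}_m,\Delta_m)$ under $P$. The two terms of \eqref{eq:claim} equal $\E[U_m({\bf Z}_m)\mathcal L_m]$ and $\E[U_m({\bf Z})e^{\Delta-\tau^2/2}]$. The variables $\mathcal L_m$ are nonnegative, have mean one, and converge in law to a variable of mean one. They are therefore uniformly integrable. Given $\eta>0$, we can thus choose $B$ so that the bounded Lipschitz function $\chi(t)=\min\{e^{t-\tau^2/2},B\}$ satisfies
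\[
\limsup_m\E|\mathcal L_m-\chi(\Delta_m)|\le\eta,\qquad \E|e^{\Delta-\tau^2/2}-\chi(\Delta)|\le\eta.
\]
Let $N$ be an independent standard normal variable and let $\varepsilon>0$. The sum of $m_0$ independent copies of $(\bp,\bh^\top(\bl+{\bf b})+\varepsilon N)$ has a nonzero absolutely continuous component, because its first block has one and its last entry has a conditional density given that block. By Lemma~\ref{lem:prok}, $({\bf Z}_m,\Delta_m+\varepsilon N)$ converges to $({\bf Z},\Delta+\varepsilon N)$ in total variation. As $\chi$ is $B$-Lipschitz, the upper limit of the absolute value in \eqref{eq:claim} is at most $2L(\eta+B\varepsilon)$. Letting $\varepsilon\to0$ and then $\eta\to0$ proves the claim.

\emph{Step 3: The Gaussian risk.}
By \eqref{eq:claim},
\[
R_\nu\ge\sup_{\mathcal H,L}\ \inf_\delta\ \max_{\bh\in\mathcal H}\int\min\{\|\delta(\by)-\bh_x\|^2,L\}\,d\mathcal N({\bf C}\bh,{\bm\Sigma})(\by),
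\]
where the infimum is over Borel maps. For fixed $L$, the integral is bounded and Lipschitz in $\bh$, uniformly in $\delta$. Approximating by finitely supported priors shows that the right side is at least the Bayes risk for the prior $\bh\sim\mathcal N({\bf 0},t{\bf I})$. The posterior is Gaussian with covariance
\[
({\bf C}^\top{\bm\Sigma}^{-1}{\bf C}+t^{-1}{\bf I})^{-1}\succeq(\bJ+t^{-1}{\bf I})^{-1},
\]
where we used \eqref{eq:key}. By Anderson's lemma \cite[Lemma 8.5]{vdv}, the posterior mean of $\bh_x$ is a Bayes rule. The Bayes risk is therefore $\E\min\{\|{\bf Y}_x\|^2,L\}$, with $\bf Y$ centered Gaussian with the posterior covariance. Letting $L\to\infty$ and then $t\to\infty$ gives $R_\nu\ge{\rm tr}[\bJ^{-1}]_{xx}$. Theorem~\ref{thm:info} now yields both inequalities. \qed

\end{document}
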